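\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm,enumerate,titlesec,natbib}
\titlelabel{\thetitle.\quad}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\pr{\textup{pr}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Inf{\textup{Inf}}
\def\ind{\perp\!\!\!\perp}
\def\bt{\mathbf{t}}

\begin{document}
\onehalfspacing
\title{\bf\Large Detectable confounding is correctable: calibrating sensitivity analysis in observational studies with randomly recorded covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensitivity parameters in observational studies are often calibrated by leaving out observed covariates, in the hope that these resemble the unobserved ones. We determine when this hope can be turned into identification. We suppose that each of a growing number of confounders is recorded independently with a known probability $\rho$, and we impose no model on the covariates, the treatment or the outcome. We prove that two thresholds coincide. The first is the fraction of covariates at which every biased treatment assignment leaves a nonvanishing imbalance, however small. The second is the fraction from which the mean potential outcome can be stably recovered. Above the threshold, a doubly robust procedure built from leave-covariates-out regressions removes the bias. Below it, no procedure that is uniformly Lipschitz in the observed distribution does so. For example, suppose each treatment decision depends arbitrarily on a fresh random fraction $t$ of the covariates, with no single covariate decisive. Then the average causal effect can be recovered if and only if $\rho>t$, although the analyst may miss most of what each decision maker saw.
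\end{abstract}

\section{Introduction}\label{sec::intro}

An observational study supports a causal conclusion only if the analysis accounts for the common causes of the treatment and the outcome. Investigators seldom record all of them. Sensitivity analysis responds by indexing the unmeasured confounding with a parameter and reporting the causal estimate as a function of that parameter. Such a report helps only a reader who knows which values are plausible, and without further assumptions the data cannot say.

The usual remedy is calibration against the observed covariates \citep{imbens2003,oster2019,cinelli2020}. \citet{lu2023} proposed a nonparametric version, which computes the sensitivity parameter that would arise if one or several observed covariates were left out. The standard justification for calibration is due to \citet{altonji2005}, who viewed the observed covariates as a random sample from all relevant covariates. \citet{altonji2019} used this assumption for identification in linear models, under restrictions on the dependence among the covariates. \citet{diegert2026} used it to compare sensitivity parameters in linear regression, and showed that a popular benchmark fails when the covariates are correlated. \citet{loh2021} suggested deleting covariates one by one and extrapolating the adjusted estimates with a spline, a proposal they described as heuristic.

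These works leave open what a random sample of covariates can reveal in general. We give a condition that is necessary and sufficient, except at a single critical sampling rate. An obvious requirement for correcting a bias is that it leave some trace in the recorded covariates. We prove that this requirement is also enough. The covariates may have any type and any joint distribution, and the propensity score and outcome regression may have any form. The main result is a bound that holds for every population with overlap and bounded outcomes, with constants free of the number of covariates. It is doubly robust, in that only one of the two nuisance functions needs to satisfy the condition.

\subsection{A running example}\label{subsec::example}

A patient has $N$ characteristics that may affect the outcome. During a consultation, the physician notices a random fraction $t$ of them and chooses a treatment by an unknown rule. The noticed characteristics differ from one consultation to the next. A registry records a random fraction $\rho$ of the characteristics, the same ones for every patient. With $t=0.1$ and $\rho=0.11$, the registry misses about $89\%$ of the characteristics behind each decision, so adjusting for the registry is in general biased. Section~\ref{subsec::revisit} shows that the registry nevertheless determines the average causal effect as $N$ grows, provided no single characteristic sways the decisions. With $\rho=0.1$ it does not.

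\subsection{Organization of the paper}

Section~\ref{sec::review} reviews the sensitivity parameters and their calibration. Section~\ref{sec::identification} constructs our procedure and gives its error bound. Section~\ref{sec::threshold} derives the critical fraction of covariates. Section~\ref{sec::applications} returns to the running example and to calibration. Sections~\ref{sec::extensions} and~\ref{sec::discussion} discuss extensions and limitations. The supplementary material contains the proofs.

\section{Review of sensitivity analysis and its calibration}\label{sec::review}

Let $Z$ be a binary treatment, let $Y(1),Y(0)\in[0,1]$ be the potential outcomes, and let $Y=Y(Z)$. The average causal effect is $\tau=E\{Y(1)-Y(0)\}$. We state the results for
$$
\psi=E\{Y(1)\}.
$$
Exchanging the treatment labels gives the results for $E\{Y(0)\}$, and hence for $\tau$.

For observed covariates $X$, \citet{lu2023} followed \citet{robins1999} and measured confounding by
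$$
\varepsilon_1(X)=\frac{E\{Y(1)\mid Z=1,X\}}{E\{Y(1)\mid Z=0,X\}}
$$
and its analogue for $Y(0)$. Knowing $\varepsilon_1(X)$ amounts to knowing $\psi(X)=E\{Y(1)\mid X\}$, because
\begin{equation}\label{eq::epsilon}
\frac{1}{\varepsilon_1(X)}=\frac{\psi(X)-E(ZY\mid X)}{\pr(Z=0\mid X)\,E(Y\mid Z=1,X)}.
\end{equation}
Their calibration deletes some components of $X$ and evaluates the parameter for the remaining components, as if $X$ sufficed for unconfoundedness. The resulting numbers are observable. Without an assumption on how $X$ was chosen, however, they place no restriction on $\varepsilon_1(X)$.

\section{Identification with randomly recorded covariates}\label{sec::identification}

\subsection{Formulation of random recording}

Let $W=(W_1,\ldots,W_N)$ collect all the covariates, recorded or not. Each takes values in an arbitrary standard Borel space. Write $[N]=\{1,\ldots,N\}$ and $W_T=(W_j:j\in T)$. Let $e(W)=\pr(Z=1\mid W)$ and $\mu(W)=E(Y\mid Z=1,W)$. We fix $\eta\in(0,1/3]$ throughout.

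\begin{assumption}[unconfoundedness and overlap given all covariates]\label{assume::full}
$Z\ind\{Y(1),Y(0)\}\mid W$ and $\eta\le e(W)\le 1-\eta$.
\end{assumption}

A \emph{population} is a distribution of $\{W,Z,Y(1),Y(0)\}$ satisfying Assumption~\ref{assume::full}. A \emph{$t$-sample} is a random set that contains each index independently with probability $t$. We write $E$ and $\pr$ for averages over units, and $\|\cdot\|_p$ for the corresponding $L^p$ norm. We write $\EE$ and $\PP$ for averages over random sets of indices.

\begin{assumption}[random recording]\label{assume::recording}
The set $S$ of recorded covariates is a $\rho$-sample from $[N]$, drawn once for the whole study and independently of the units, with $\rho\in(0,1)$ known.
\end{assumption}

Our concern is identification, so the analyst knows the distribution $\mathcal L_S$ of $(W_S,Z,Y)$. A \emph{procedure} maps $\mathcal L_S$ to a number $\hat\psi$, which is random only through $S$. It is \emph{$L$-stable} if
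$$
|\hat\psi(\mathcal L)-\hat\psi(\mathcal L')|\le L\|\mathcal L-\mathcal L'\|_1
$$
for any two observed distributions on the same space, where $\|\cdot\|_1$ is the total variation norm. Stability with $L$ free of $N$ prevents a procedure from exploiting features of the distribution that vanish as $N$ grows.

A \emph{rule} is a family $g=(g_T)$ in which $g_T$ is a function of $W_T$. The next definition asks how well a known function $f(W)$ can be estimated, for a single unit, from a sample of that unit's covariates.

\begin{definition}[estimability]\label{def::estimable}
Define
$$
a_{t,M,h}(f)=\max_{H\subset[N],\,|H|\le h}\ \inf\left\{\|f-\EE(g_T)\|_2:\ \EE\|g_T\|_2^2\le M^2\right\},
$$
where $T$ is a $t$-sample from $[N]\setminus H$ and the infimum is over rules. Given a covariate distribution for each $N$, a sequence $f=(f_N)$ is \emph{$t$-estimable} if for every $\delta>0$ there is an $M$ such that $\limsup_N a_{t,M,h}(f_N)\le\delta$ for every $h$.
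\end{definition}

Definition~\ref{def::estimable} requires a small bias but allows any bounded variance. It is therefore much weaker than requiring that $W_T$ predict $f(W)$ well. The maximum over $H$ expresses that no small set of covariates is indispensable. The zero rule gives $a_{t,M,h}(f)\le\|f\|_2$.

\subsection{Identification by extrapolation over adjustment sets}\label{subsec::procedure}

Given adjustment sets $T_1,\ldots,T_n$, we regress the residuals on each set in turn, as in boosting \citep{buhlmann2003}:
\begin{equation}\label{eq::boost}
F_0=0,\qquad F_i=F_{i-1}+E(Y-F_{i-1}\mid Z=1,W_{T_i}),\qquad \Psi(T_1,\ldots,T_n)=E(F_n).
\end{equation}
With $n=1$, this is the outcome regression formula that leaves out the covariates outside $T_1$. With many independent $t$-samples, the mean of $\Psi$ is close to $\psi$ whenever $\mu$ is $t$-estimable. But $\Psi$ is observable only when every $T_i$ lies in $S$, and many independent samples cover almost all of $[N]$.

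We therefore use sets that change slowly. Fix $t'<\rho$, rates $\bt=(t_1,\ldots,t_n)\in(0,t']^n$, and $s\in[0,1]$. Independently for each $j$, draw $U_{1j}$ uniformly from $[0,1]$. Let $U_{i+1,j}$ equal $U_{ij}$ with probability $s$, and otherwise refresh it with a new uniform draw. Put
$$
T_i=\{j:U_{ij}\le t_i\},
$$
and write $\EE_s$ for the expectation over these sets. Each $T_i$ is a $t_i$-sample, and the sets are independent when $s=0$. The \emph{patterns} $\omega_j=\{1(j\in T_i)\}_{i=1}^n$ are independent across $j$, with a common distribution $\pi_s$ on $\{0,1\}^n$.

Let $\Delta=(\rho-t')/(2n)$. If $s\ge1-\Delta$, a pattern is nonzero with probability at most $t'+n\Delta=(\rho+t')/2$. We can then define a distribution $\pi_s^*$ by
\begin{equation}\label{eq::q}
\pi^*_s(\omega)=\pi_s(\omega)/\rho\quad(\omega\ne0),\qquad\text{so that}\qquad \pi_s^*(0)\ge q=(\rho-t')/(2\rho).
\end{equation}
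For a set $S'$, let $\EE_s^{S'}$ denote the expectation when the patterns are independent draws from $\pi_s^*$ for $j\in S'$ and are zero for $j\notin S'$. All the $T_i$ then lie in $S'$. Under Assumption~\ref{assume::recording}, every function $\Phi$ of the patterns satisfies
\begin{equation}\label{eq::unbiased}
\EE\{\EE_s^S(\Phi)\}=\EE_s(\Phi).
\end{equation}
Thus the analyst can simulate any $s$ close to one. It remains to extrapolate to $s=0$. Choose a finite set $\Sigma\subset[1-\Delta,1-\Delta/2]$ and define
$$
b(x)=\prod_{s\in\Sigma}\frac{x-s}{1-sx},\qquad c_s=-\frac{b(0)}{s\,b'(s)}\quad(s\in\Sigma).
$$

\begin{proposition}[extrapolation to independent sets]\label{prop::extrapolation}
For $i=1,\ldots,n$ and $T\subset[N]$, let $A_i(T)$ be operators of norm at most one on a real Hilbert space. Let $\bar A_i=\EE\{A_i(T_i)\}$. For all vectors $u$ and $v$,
$$
\left|\sum_{s\in\Sigma}c_s\EE_s\langle v,A_n(T_n)\cdots A_1(T_1)u\rangle-\langle v,\bar A_n\cdots\bar A_1u\rangle\right|\le(1-\Delta/2)^{|\Sigma|}\,\|u\|\,\|v\|.
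$$
\end{proposition}

Extrapolation in an artificial noise parameter goes back to \citet{cook1994}, and bounded analytic functions were used for a similar purpose in population recovery \citep{polyanskiy2017}. What matters here is the choice of parameter. \citet{loh2021} extrapolated in the size of the adjustment set. With dependent covariates, the adjusted effect can jump at any size, as the construction in Section~\ref{proof::physician} shows. We hold the sizes fixed and extrapolate in the correlation between successive sets. The dependence on that correlation is always analytic, with a bound free of $N$.

Now define, for $S'\subset S$, the observable quantity
$$
G_\bt(S')=\sum_{s\in\Sigma}c_s\EE_s^{S'}(\Psi).
$$
Proposition~\ref{prop::extrapolation} controls the mean of $G_\bt(S)$, but its variance can be large. For instance, an accurate proxy for $\mu(W)$ may or may not be recorded, and the weights $c_s$ amplify the difference. We remove this variability by leaving out covariates once more. For integers $h_1\le\cdots\le h_m$, let
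\begin{equation}\label{eq::procedure}
\hat\psi_\bt=\frac1m\sum_{l=1}^m\ \min_{J\subset S,\,|J|\le h_l}\ \max_{J'\subset S,\,|J'|\le h_l}G_\bt\{S\setminus(J\cup J')\}.
\end{equation}
Finally, take $t<\rho$, $t'=(t+\rho)/2$ and $n=2k$. Divide $[t,t']$ into $k$ consecutive intervals of equal length. Our procedure $\hat\psi$ is the average of $\hat\psi_\bt$ over independent $t_1,\ldots,t_n$, with $t_i$ and $t_{n+1-i}$ uniform on the $i$th interval for $i\le k$.

\begin{theorem}[doubly robust identification]\label{thm::main}
Fix $0<t<\rho<1$, $M>0$ and $\delta>0$. There is a constant $L$ with the following property. For every $\alpha>0$, there are an integer $h$ and tuning constants for which $\hat\psi$ is $L$-stable and, under Assumption~\ref{assume::recording},
$$
\PP\left\{|\hat\psi-\psi|>a_{t,M,h}(\mu)\,a_{t,M,h}(1/e)+\delta\right\}\le\alpha
$$
for every $N$ and every population. The constant $L$ depends only on $(t,\rho,\eta,M,\delta)$. The integer $h$ and the tuning constants depend only on these and $\alpha$.
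\end{theorem}

The procedure uses neither $N$ nor the rules in Definition~\ref{def::estimable}. The product form of the bound parallels that for doubly robust estimators \citep{bang2005} and for omitted variable bias \citep{chernozhukov2021}. In the omitted variable bound, the factors are the errors of predicting the nuisance functions from the recorded covariates. Theorem~\ref{thm::main} replaces them with biases, which can vanish even when the prediction errors do not.

\section{The critical fraction of covariates}\label{sec::threshold}

\subsection{Detectability of confounding}

Calibration presumes that confounding shows up in the observed covariates. The next definition is a weak form of that presumption.

\begin{definition}[detectability]\label{def::detectable}
A uniformly bounded sequence $f=(f_N)$ is \emph{$t$-detectable} if for every $\delta>0$ there is a $\gamma>0$ such that, for a $t$-sample $T$ from $[N]$,
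$$
\sup_{r}\ \PP\left\{\|E(r\mid W_T)\|_1\le\gamma\right\}\rightarrow0\qquad(N\rightarrow\infty).
$$
The supremum is over functions $r(W)$ with $|r|\le1$ and $E(rf_N)\ge\delta$, and is zero if there are none.
\end{definition}

To interpret Definition~\ref{def::detectable}, take $f=\mu$ and the propensity score $(1+\eta r)/2$ with $E(r)=0$. The bias $E(Y\mid Z=1)-\psi$ equals $\eta E(r\mu)$. The distributions of $W_T$ among the treated units and among all units differ by $\eta\|E(r\mid W_T)\|_1$ in total variation norm. So detectability of $\mu$ means that there is no bias without imbalance. The imbalance may be far smaller than the bias, and it need not indicate the sign of the bias. Similarly, detectability of $e$ means that every confounded outcome is at least slightly predictable from the sampled covariates.

\begin{theorem}[detectability and estimability]\label{thm::equivalence}
Let $0<t<t'<1$.
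\begin{enumerate}[(a)]
\item A uniformly bounded $t$-detectable sequence is $t'$-estimable.
\item A uniformly bounded $t$-estimable sequence is $t'$-detectable.
\item If $f^1,\ldots,f^d$ are $t$-estimable and $\varphi:\mathbb R^d\rightarrow\mathbb R$ is bounded and uniformly continuous, then $\varphi(f^1,\ldots,f^d)$ is $t'$-estimable.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm::equivalence}, every uniformly bounded sequence has a \emph{critical fraction}
$$
\rho^*(f)=\inf\{t:f\text{ is $t$-detectable}\}=\inf\{t:f\text{ is $t$-estimable}\},
$$
with $\rho^*(f)=1$ if these sets are empty. Both properties hold at every $t>\rho^*(f)$.

\subsection{A necessary and sufficient condition for recovery}

A \emph{model} $\mathcal M=(\mathcal M_N)$ specifies a set of populations for each $N$.

\begin{definition}[recoverability]\label{def::recoverable}
The mean $\psi$ is \emph{recoverable} in $\mathcal M$ if for every $\delta>0$ there is an $L$ such that, for every $\alpha>0$, some $L$-stable procedure satisfies
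$$
\limsup_{N\rightarrow\infty}\ \sup_{\mathcal M_N}\ \PP(|\hat\psi-\psi|>\delta)\le\alpha.
$$
\end{definition}

Fix any sequence of covariate distributions and any functions $f_N(W)\in[\eta,1-\eta]$. We consider two models with these covariate distributions. The model $\mathcal M^{\textup{ps}}(f)$ contains all populations with $e=f_N$, whatever the outcomes. The model $\mathcal M^{\textup{reg}}(f)$ contains all populations with $\mu=f_N$, whatever the treatment assignment, together with all randomized experiments with $e=1/2$. Including the experiments forces the procedure to be correct when there is no confounding, so it cannot simply report $E(f_N)$.

\begin{theorem}[detectable confounding is correctable]\label{thm::threshold}
Under Assumption~\ref{assume::recording}, in each of $\mathcal M^{\textup{ps}}(f)$ and $\mathcal M^{\textup{reg}}(f)$, the mean $\psi$ is recoverable if $\rho>\rho^*(f)$ and is not recoverable if $\rho<\rho^*(f)$. The negative statement holds even if the procedure may depend on $N$, $S$, $f_N$ and the distribution of $W$.
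\end{theorem}

The positive statement uses the procedure of Theorem~\ref{thm::main}, which depends on the model only through $t$ and $M$. Knowing the distribution of all the covariates and the true propensity score therefore does not lower the threshold.

\section{Applications}\label{sec::applications}

\subsection{The running example}\label{subsec::revisit}

Suppose the physician sees $W_T$ for a $t$-sample $T$, drawn independently of the patient, and treats with probability $g_T(W_T)\in[\eta,1-\eta]$. Then $e=\EE(g_T)$. Fix a sequence $\iota_N\rightarrow0$ with $N^{1/2}\iota_N\rightarrow\infty$. Let $\mathcal M^t$ contain all populations whose propensity score has this form for some rule with
\begin{equation}\label{eq::lowinfluence}
\max_{j}\ \EE\|g_{T\cup\{j\}}-g_{T\setminus\{j\}}\|_1\le\iota_N.
\end{equation}
The rule is otherwise arbitrary, and so are the covariate distribution and the outcomes.

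\begin{corollary}\label{cor::physician}
Under Assumption~\ref{assume::recording}, $\psi$ and $\tau$ are recoverable in $\mathcal M^t$ if and only if $\rho>t$. If $\rho\le t$, no procedure, stable or not, is uniformly consistent for either of them.
\end{corollary}

The usual argument for unconfoundedness requires the analyst to record what the decision maker saw. In this model, it is enough to record a larger random share of the covariates.

\subsection{Calibration of the sensitivity parameters}

Let $X$ contain covariates that are always recorded, such as age and sex. They may be arbitrarily strong confounders. Suppose Assumption~\ref{assume::full} holds conditionally on $X=x$, and $E(Y\mid Z=1,X=x)>0$. Apply the procedure to the distribution of $(W_S,Z,Y)$ given $X=x$, and substitute the result for $\psi(x)$ in \eqref{eq::epsilon}. By Theorem~\ref{thm::main}, for each such $x$, with probability at least $1-\alpha$,
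$$
\left|\frac1{\hat\varepsilon_1(x)}-\frac1{\varepsilon_1(x)}\right|\le\frac{a_{t,M,h}(\mu)\,a_{t,M,h}(1/e)+\delta}{\eta\,E(Y\mid Z=1,X=x)},
$$
where the numerator is computed conditionally on $X=x$. Above the critical fraction, leaving out covariates thus identifies the sensitivity parameter of \citet{lu2023} in the limit. The two functions $\varepsilon_1(\cdot)$ and $\varepsilon_0(\cdot)$ are replaced by the single number $\rho$.

\subsection{Examples of the critical fraction}

Many familiar functions are $t$-estimable for every $t>0$.

First, let $f_N=\sum_jf_{Nj}(W_j)$, where $\|f_N\|_2$ and $\sum_j\|f_{Nj}\|_2^2$ are bounded and $\max_j\|f_{Nj}\|_2\rightarrow0$. The rule $g_T=t^{-1}\sum_{j\in T}f_{Nj}$ has bias at most $h\max_j\|f_{Nj}\|_2$ and variance at most $t^{-1}\sum_j\|f_{Nj}\|_2^2$, under any dependence among the covariates.

Second, let the covariates be independent and $|f_N|\le1$. Suppose the numbers $I_j=\|f_N-E(f_N\mid W_{[N]\setminus\{j\}})\|_2^2$ have a bounded sum and a vanishing maximum. With the Hoeffding decomposition $f_N=\sum_Af_A$, the rule $g_T=\sum_{A\subset T,|A|\le d}t^{-|A|}f_A$ has second moment at most $t^{-d}$ and squared bias at most $d^{-1}\sum_jI_j+h\max_jI_j$.

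Third, let $|f_N|\le1$ and suppose $\EE\|f_N-E(f_N\mid W_T)\|_2^2\rightarrow0$ for every $t$, as with many proxies for a latent factor. Then $g_T=E(f_N\mid W_T)$ works, because deleting $H$ inflates this error by a factor of at most $(1-t)^{-h}$.

By Theorem~\ref{thm::equivalence}(c), any bounded uniformly continuous combination of finitely many such functions has $\rho^*=0$. At the other extreme, if $f_N=W_1$ is a fair coin independent of the other covariates, then $\rho^*=1$.

\section{Extensions}\label{sec::extensions}

\subsection{Unequal recording probabilities}

Suppose the covariates are recorded independently with probabilities $\rho_j\ge\rho$, which may be larger for more important covariates. Replace $\rho$ by $\rho_j$ in the definition of $\pi_s^*$ for index $j$. Then \eqref{eq::unbiased} and the bound $\pi_s^*(0)\ge q$ still hold, and so does the proof of Theorem~\ref{thm::main}. Only the $\rho_j$ with $j\in S$ enter the procedure. If they are known only to lie in intervals, the range of $\hat\psi$ over those intervals, widened by the error bound, covers $\psi$ with probability at least $1-\alpha$.

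\subsection{Other causal parameters}

The causal risk ratio, the causal odds ratio and the average causal effect on the treated units are functions of $E\{Y(1)\}$, $E\{Y(0)\}$ and the distribution of $(Z,Y)$. They are recovered along with the two means when their denominators are bounded away from zero. For a multi-valued treatment, we apply the results to the indicator of each level.

\section{Discussion}\label{sec::discussion}

Our results concern identification. Stability allows $\mathcal L_S$ to be replaced by an estimate that is consistent in total variation, but the constants are far too large for practice. In particular, the proof yields a tower of exponentials for $h$. Random recording is a strong assumption, and $\rho$ is best treated as a sensitivity parameter. The general negative result relies on stability as in Definition~\ref{def::recoverable}, and it leaves the case $\rho=\rho^*$ open. Neither qualification applies to Corollary~\ref{cor::physician}. Finding an estimator with useful finite sample guarantees under detectability remains an open problem.

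\newpage
\begin{center}
\LARGE\bf Supplementary Material
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section~\ref{sec::lemmas} gives two lemmas. Section~\ref{sec::proofs} proves the results of the main text in the order in which they appear. For self-adjoint operators, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

\section{Additional results}\label{sec::lemmas}

\subsection{Functions with bounded total influence}

Let $\omega_1,\ldots,\omega_N$ be independent and identically distributed on a finite set, each point of which has probability at least $p$. For a function $\Phi$ of these variables, define
$$
D_j\Phi=\Phi-\EE(\Phi\mid\omega_{j'},\,j'\ne j),\qquad \Inf(\Phi)=\sum_j\EE|D_j\Phi|.
$$
The following lemma is the theorem of \citet{friedgut1998} for real-valued functions. We include the standard proof.

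\begin{lemma}\label{lemma::junta}
For $p,I,\zeta>0$ there is an integer $\kappa(p,I,\zeta)$, free of $N$, with the following property. If $|\Phi|\le1$ and $\Inf(\Phi)\le I$, then some $H$ with $|H|\le\kappa(p,I,\zeta)$ satisfies $\EE\{\Phi-\EE(\Phi\mid\omega_H)\}^2\le\zeta^2$.
\end{lemma}

\begin{proof}
Let $\Phi=\sum_A\Phi_A$ be the Hoeffding decomposition, and let the superscript $\le d$ denote the sum of the terms with $|A|\le d$. The hypercontractive inequality \citep[Chapter 10]{odonnell2014} states that the $L^4$ norm of a function of degree at most $d$ is at most $(3/p)^{d/2}$ times its $L^2$ norm. By duality, every function $\Xi$ satisfies $\EE(\Xi^{\le d})^2\le(3/p)^d(\EE|\Xi|^{4/3})^{3/2}$.

Take $H=\{j:\EE|D_j\Phi|\ge\vartheta\}$, so $|H|\le I/\vartheta$. Since $D_j\Phi=\sum_{A\ni j}\Phi_A$ and $|D_j\Phi|\le2$,
$$
\sum_{A\not\subset H}\EE(\Phi_A^2)\le\sum_{j\notin H}\EE\{(D_j\Phi)^{\le d}\}^2+\frac1d\sum_j\EE(D_j\Phi)^2\le(3/p)^d(2\vartheta)^{1/2}I+\frac{2I}d.
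$$
The left side is the required mean squared error. Choose $d$ large and then $\vartheta$ small.
\end{proof}

\subsection{Products of nested projections}

\begin{lemma}\label{lemma::nested}
For $i=1,\ldots,n$, let $R_i^1\preceq\cdots\preceq R_i^{m+1}$ be orthogonal projections. Let $\|u\|\le1$ and
$$
O_l=\sum_{i=1}^n\|(R_i^{l+1}-R_i^l)R_{i-1}^l\cdots R_1^lu\|.
$$
\begin{enumerate}[(a)]
\item If $R_i$ are orthogonal projections with $R_i^l\preceq R_i\preceq R_i^{l+1}$, then $\|R_n\cdots R_1u-R_n^l\cdots R_1^lu\|\le O_l$.
\item We have $m^{-1}\sum_{l=1}^mO_l\le n(1+\log_2m)^n/m^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the difference equals $\sum_iR_n\cdots R_{i+1}(R_i-R_i^l)R_{i-1}^l\cdots R_1^lu$. The projection $R_i-R_i^l$ is dominated by the projection $R_i^{l+1}-R_i^l$, which gives the bound.

For (b), we use the dyadic argument of Rademacher and Menshov. Put $R_i^0=0$. For a block $B\subset\{1,\ldots,m\}$, let $Q_{i,B}=\sum_{l\in B}(R_i^l-R_i^{l-1})$. For fixed $i$, disjoint blocks give mutually orthogonal projections. The set $\{1,\ldots,l\}$ is a disjoint union of dyadic blocks $B_\nu(l)$, $0\le\nu\le\log_2m$, where $B_\nu(l)$ is empty or has length $2^\nu$. Thus $R_i^l=\sum_\nu Q_{i,B_\nu(l)}$. For fixed $\nu_1,\ldots,\nu_{i-1}$,
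$$
\sum_{l=1}^m\|(R_i^{l+1}-R_i^l)Q_{i-1,B_{\nu_{i-1}}(l)}\cdots Q_{1,B_{\nu_1}(l)}u\|^2
\le\sum_{l,B_{i-1},\ldots,B_1}\|(R_i^{l+1}-R_i^l)Q_{i-1,B_{i-1}}\cdots Q_{1,B_1}u\|^2,
$$
where each block on the right ranges over all dyadic blocks of the corresponding length. Summing over $l$, then $B_{i-1}$, and so on shows that the right side is at most one. Minkowski's inequality over the choices of $\nu_1,\ldots,\nu_{i-1}$ gives
$$
\left\{\sum_{l=1}^m\|(R_i^{l+1}-R_i^l)R_{i-1}^l\cdots R_1^lu\|^2\right\}^{1/2}\le(1+\log_2m)^{i-1}.
$$
Apply the Cauchy--Schwarz inequality in $l$ and sum over $i$.
\end{proof}

\section{Proofs}\label{sec::proofs}

\subsection{Proof of Proposition~\ref{prop::extrapolation}}

Let $\mathcal H$ be the Hilbert space. We work in the complexification of $L^2([0,1]^N;\mathcal H)$ and view $u$ and $v$ as constant functions. Let $\mathsf E_j$ integrate out the $j$th coordinate, and define
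$$
\mathsf N_x=\prod_{j=1}^N\{\mathsf E_j+x(I-\mathsf E_j)\}\qquad(x\in\mathbb C).
$$
Each $\mathsf E_j$ is an orthogonal projection, so $\|\mathsf N_x\|\le1$ for $|x|\le1$. Let $\mathsf A_i$ act at the point $U\in[0,1]^N$ by the operator $A_i(\{j:U_j\le t_i\})$. Then $\|\mathsf A_i\|\le1$. Hence the polynomial
$$
\phi(x)=\langle v,\mathsf A_n\mathsf N_x\mathsf A_{n-1}\cdots\mathsf N_x\mathsf A_1u\rangle
$$
satisfies $|\phi(x)|\le\|u\|\|v\|$ for $|x|\le1$.

For $s\in[0,1]$, the vectors $U_i=(U_{i1},\ldots,U_{iN})$ form a stationary reversible Markov chain with transition operator $\mathsf N_s$. By induction on $i$,
$$
\EE_s\{A_i(T_i)\cdots A_1(T_1)u\mid U_i\}=(\mathsf A_i\mathsf N_s\cdots\mathsf N_s\mathsf A_1u)(U_i).
$$
Therefore $\phi(s)=\EE_s\langle v,A_n(T_n)\cdots A_1(T_1)u\rangle$. At $s=0$ the sets are independent, so $\phi(0)=\langle v,\bar A_n\cdots\bar A_1u\rangle$. The residue theorem gives
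$$
\phi(0)-\sum_{s\in\Sigma}c_s\phi(s)=\frac{b(0)}{2\pi\mathrm i}\oint_{|x|=1}\frac{\phi(x)}{x\,b(x)}\,\mathrm dx.
$$
The result follows because $|b(x)|=1$ on the unit circle and $|b(0)|=\prod_{s\in\Sigma}s\le(1-\Delta/2)^{|\Sigma|}$.

\subsection{Proof of Theorem~\ref{thm::main}}

Equip the square-integrable functions of $W$ with the inner product $\langle f,f'\rangle=E(eff')$. Its norm satisfies $\|f\|\le\|f\|_2$. The map $\Pi_Tf=E(f\mid Z=1,W_T)$ is the orthogonal projection onto the functions of $W_T$, and it increases with $T$. Let $R_T=I-\Pi_T$. By \eqref{eq::boost}, $\mu-F_n=R_{T_n}\cdots R_{T_1}\mu$. Also $\langle1/e,f\rangle=E(f)$ and $\psi=E(\mu)$. Therefore
$$
\Psi=\psi-\eta^{-1/2}\Lambda,\qquad\text{where}\qquad\Lambda=\langle v,R_{T_n}\cdots R_{T_1}u\rangle,\quad u=\mu,\quad v=\eta^{1/2}/e.
$$
Both $u$ and $v$ have norm at most one, so $|\Lambda|\le1$ and $|\Psi|\le2\eta^{-1/2}$.

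Choose $k$, and then $\Sigma$, so that
\begin{equation}\label{eq::tuning}
M(1+\eta^{-1})k^{-1/2}+M^2/k\le\delta/4,\qquad(1+\eta^{-1/2})(1-\Delta/2)^{|\Sigma|}\le\delta/4.
\end{equation}
Let $C=\sum_{s\in\Sigma}|c_s|$. These choices do not involve $\alpha$ or $h$.

\subsubsection{The bias}

For a fixed set $H$, define $\theta_\bt(H)=\EE\{G_\bt(S\setminus H)\}$. We show that, for every $h$, every $H$ with $|H|\le h$ and every $\bt$ in the prescribed intervals,
\begin{equation}\label{eq::bias}
|\theta_\bt(H)-\psi|\le a_{t,M,h}(\mu)\,a_{t,M,h}(1/e)+\delta/2.
\end{equation}
Let $K_i=\EE(\Pi_{T_i\setminus H})$, and let $K_0=\EE(\Pi_T)$ for a $t$-sample $T$ from $[N]\setminus H$. Samples with increasing rates can be coupled to be nested, so
$$
0\preceq K_0\preceq K_1\preceq\cdots\preceq K_k\preceq I,\qquad K_0\preceq K_n\preceq K_{n-1}\preceq\cdots\preceq K_{k+1}\preceq I.
$$
Put $\Gamma=(I-K_k)\cdots(I-K_1)$ and $\Gamma'=(I-K_{k+1})\cdots(I-K_n)$. By \eqref{eq::unbiased},
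$$
\theta_\bt(H)=\sum_{s\in\Sigma}c_s\EE_s\{\Psi(T_1\setminus H,\ldots,T_n\setminus H)\}.
$$
Apply Proposition~\ref{prop::extrapolation} once with $A_i(T)=I$, which bounds $|\sum_sc_s-1|$, and once with $A_i(T)=R_{T\setminus H}$. With \eqref{eq::tuning}, this gives
\begin{equation}\label{eq::extrapolated}
|\theta_\bt(H)-\psi+\langle\Gamma'(1/e),\Gamma\mu\rangle|\le\delta/4.
\end{equation}

Take a unit vector $x_k$ and set $x_{i-1}=(I-K_i)x_i$ for $i=k,\ldots,1$, so that $x_0=\Gamma^*x_k$. Let $\beta_i=\langle x_i,K_ix_i\rangle$. Then
$$
\beta_{i-1}\le\langle x_i,K_i(I-K_i)^2x_i\rangle\le\beta_i,\qquad\|x_i\|^2-\|x_{i-1}\|^2=\langle x_i,(2K_i-K_i^2)x_i\rangle\ge\beta_i.
$$
Summing over $i$ gives $k\beta_0\le1$. For any rule with $\EE\|g_T\|_2^2\le M^2$,
$$
|\langle x_k,\Gamma\EE(g_T)\rangle|=|\EE\langle\Pi_Tx_0,g_T\rangle|\le M(\EE\|\Pi_Tx_0\|^2)^{1/2}=M\beta_0^{1/2}\le Mk^{-1/2}.
$$
Since $\|\Gamma\|\le1$, it follows that $\|\Gamma\mu\|\le a_{t,M,h}(\mu)+Mk^{-1/2}$. In the same way, $\|\Gamma'(1/e)\|\le a_{t,M,h}(1/e)+Mk^{-1/2}$. We have $a_{t,M,h}(\mu)\le1$ and $a_{t,M,h}(1/e)\le\eta^{-1}$, so \eqref{eq::tuning} and \eqref{eq::extrapolated} imply \eqref{eq::bias}.

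\subsubsection{The total influence}

We adapt the differentiation argument of \citet{russo1982}. Fix $s\in\Sigma$, and let $\Inf_s$ be the total influence when the patterns have distribution $\pi_s$. Put $p=\{(\Delta/2)\min(t,1-t')\}^n$. With probability at least $(\Delta/2)^{n-1}$, an index is refreshed at every step, and then its bits are independent. Hence every pattern has probability at least $p$.

Fix $i$. For $\omega'\in\{0,1\}^{n-1}$, let $\pi_s(\omega',1)$ be the probability that bit $i$ equals one and the other bits equal $\omega'$. This probability is Lipschitz in $t_i$. By the same refreshing event, its derivative in $t_i$ is at least $p$ almost everywhere. The sum $\pi_s(\omega',0)+\pi_s(\omega',1)$ does not depend on $t_i$.

Let $\nabla_{ij}$ denote the value of a function when $j$ is put into $T_i$ minus its value when $j$ is removed from $T_i$, with all other bits fixed. Define
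$$
u_i=R_{T_{i-1}}\cdots R_{T_1}u,\qquad v_i=R_{T_{i+1}}\cdots R_{T_n}v,\qquad\Phi_i=(\|\Pi_{T_i}u_i\|^2+\|\Pi_{T_i}v_i\|^2)/2\in[0,1].
$$
The vectors $u_i$ and $v_i$ do not involve $T_i$. With the projection $Q=\Pi_{T_i\cup\{j\}}-\Pi_{T_i\setminus\{j\}}$,
$$
|\nabla_{ij}\Lambda|=|\langle Qv_i,Qu_i\rangle|\le(\|Qu_i\|^2+\|Qv_i\|^2)/2=\nabla_{ij}\Phi_i.
$$
Let $\sigma_{ij}(\omega')\ge0$ be the expectation of $\nabla_{ij}\Phi_i$ when the other bits of $\omega_j$ are set to $\omega'$. Any change of $\omega_j$ can be made one bit at a time, so $\EE_s|D_j\Lambda|\le\sum_i\sum_{\omega'}\sigma_{ij}(\omega')$. The product rule gives, almost everywhere,
$$
\frac{\partial\EE_s(\Phi_i)}{\partial t_i}=\sum_j\sum_{\omega'}\frac{\partial\pi_s(\omega',1)}{\partial t_i}\sigma_{ij}(\omega')\ge p\sum_j\sum_{\omega'}\sigma_{ij}(\omega').
$$
The left side integrates to at most one over the range of $t_i$, which has length $(t'-t)/k$. Hence the average of $\sum_{s\in\Sigma}\Inf_s(\Lambda)$ over $\bt$ is at most
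$$
I_0=\frac{|\Sigma|\,nk}{p(t'-t)}.
$$
Fix $\xi\in(0,1)$, and call $\bt$ \emph{good} if $\sum_{s\in\Sigma}\Inf_s(\Lambda)\le I_0/\xi$. The other values of $\bt$ have probability at most $\xi$.

\subsubsection{Concentration}

Define $h_1=0$ and
$$
h_{l+1}=h_l+|\Sigma|\,\kappa(p,I_0/\xi,\xi q^{2h_l}),
$$
and put $h=h_m$. These integers do not depend on $N$ or the population. Fix a good $\bt$. Enlarging the conditioning set in Lemma~\ref{lemma::junta} can only reduce the error. So there are sets $\emptyset=H_1\subset\cdots\subset H_{m+1}$, not depending on $S$, with $|H_l|\le h_l$ and
$$
\EE_s|\Lambda-\Lambda_{s,l}|\le\xi q^{2h_l},\qquad\Lambda_{s,l}=\EE_s(\Lambda\mid\omega_{H_{l+1}}),
$$
for all $s\in\Sigma$ and $l\le m$. Let $O_l$ be as in Lemma~\ref{lemma::nested} with $R_i^l=R_{T_i\setminus H_l}$. It is a function of the patterns.

Fix $s$ and $l$, and abbreviate $\EE_s^{S'}(\Phi)$ to $\Phi[S']$. The pattern distribution for $S\setminus J$ arises from that for $S$ in two ways.

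First, it arises by conditioning on $\omega_j=0$ for all $j\in J$. By \eqref{eq::q}, this event has probability at least $q^{|J|}$. So, simultaneously for all $J$ with $|J|\le2h_l$,
\begin{equation}\label{eq::junta}
\big|\Lambda[S\setminus J]-\Lambda_{s,l}[S\setminus J]\big|\le\mathcal E,\qquad\text{where}\quad\mathcal E=q^{-2h_l}\,\EE_s^S|\Lambda-\Lambda_{s,l}|.
\end{equation}
By \eqref{eq::unbiased}, $\EE(\mathcal E)\le\xi$.

Second, it arises by deleting $J$ from every $T_i$. So Lemma~\ref{lemma::nested}(a) gives
\begin{equation}\label{eq::sandwich}
\big|\Lambda[S\setminus J]-\Lambda[S\setminus H_l]\big|\le O_l[S]\qquad(H_l\subset J\subset H_{l+1}).
\end{equation}

Now take any $J\supset H_l$ with $|J|\le2h_l$, and put $J_0=J\cap H_{l+1}$. Because $\Lambda_{s,l}$ involves only the indices in $H_{l+1}$, we have $\Lambda_{s,l}[S\setminus J]=\Lambda_{s,l}[S\setminus J_0]$. Applying \eqref{eq::junta} to $J$ and $J_0$, and \eqref{eq::sandwich} to $J_0$, gives
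\begin{equation}\label{eq::uniform}
\big|\Lambda[S\setminus J]-V\big|\le2\mathcal E+O_l[S],\qquad\text{where}\quad V=\Lambda[S\setminus H_l].
\end{equation}

We next show that $V$ is nearly constant. Let $V_1=\Lambda_{s,l}[S\setminus H_l]$ and $V_2=\Lambda[S\setminus H_{l+1}]$. By \eqref{eq::junta} and \eqref{eq::sandwich}, $\EE|V-V_1|\le\xi$ and $\EE|V-V_2|\le\EE_s(O_l)$. The variable $V_1$ depends only on $S\cap H_{l+1}$, and $V_2$ depends only on $S\setminus H_{l+1}$. They are thus independent, and Jensen's inequality gives $\EE|V_1-\EE(V_2)|\le\EE|V_1-V_2|$. Therefore
\begin{equation}\label{eq::constant}
\EE|V-\EE(V)|\le\EE|V-V_1|+\EE|V_1-V_2|+\EE|V_2-V|\le2\xi+2\EE_s(O_l).
\end{equation}

Let $\mathcal D_l$ be the maximum of $|G_\bt(S\setminus J)-\theta_\bt(H_l)|$ over $J\supset H_l$ with $|J|\le2h_l$. Combining \eqref{eq::uniform} and \eqref{eq::constant} over $s\in\Sigma$ gives
$$
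\EE(\mathcal D_l)\le\eta^{-1/2}\sum_{s\in\Sigma}|c_s|\{4\xi+3\EE_s(O_l)\}.
$$
The $l$th term in \eqref{eq::procedure} is at most $\theta_\bt(H_l)+\mathcal D_l$, by the choice $J=H_l\cap S$. It is at least $\theta_\bt(H_l)-\mathcal D_l$, by the choice $J'=H_l\cap S$. Let $\mathcal B$ denote the right side of \eqref{eq::bias}. By Lemma~\ref{lemma::nested}(b), every good $\bt$ satisfies
$$
\EE(|\hat\psi_\bt-\psi|-\mathcal B)_+\le C\eta^{-1/2}\{4\xi+3n(1+\log_2m)^nm^{-1/2}\}.
$$
Every $\bt$ satisfies $|\hat\psi_\bt-\psi|\le2C\eta^{-1/2}+1$. Averaging over $\bt$ and using convexity,
$$
\EE(|\hat\psi-\psi|-\mathcal B)_+\le C\eta^{-1/2}\{6\xi+3n(1+\log_2m)^nm^{-1/2}\}+\xi.
$$
Choose $\xi$ small and $m$ large so that the right side is at most $\alpha\delta/2$. Markov's inequality gives the probability bound in the theorem.

\subsubsection{Stability}

Let $\mathcal L$ and $\mathcal L'$ be two observed distributions, with $\lambda=\|\mathcal L-\mathcal L'\|_1$. Let $\mathcal Q$ and $\mathcal Q'$ be their restrictions to $\{Z=1\}$. For $|f|\le B$, let $f_T$ and $f_T'$ be the conditional means of $f$ given $W_T$ under $\mathcal Q$ and $\mathcal Q'$, in versions bounded by $B$. With $\chi=\textup{sign}(f_T-f_T')$, a function of $W_T$,
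$$
\int|f_T-f_T'|\,\mathrm d\mathcal Q=\int\chi\,(f-f_T')\,\mathrm d\mathcal Q=\int\chi\,(f-f_T')\,\mathrm d(\mathcal Q-\mathcal Q')\le2B\lambda.
$$
Let $F_i$ and $F_i'$ be the fits \eqref{eq::boost} under the two distributions. By induction, $|Y-F_i'|\le2^i$ and $|F_i'|\le2^i$. Hence $d_i=\int|F_i-F_i'|\,\mathrm d\mathcal Q$ satisfies $d_i\le2d_{i-1}+2^i\lambda$, so $d_n\le n2^n\lambda$. By overlap, the two values of $\Psi$ differ by at most $d_n/\eta+2^n\lambda$. Averages, minima and maxima preserve Lipschitz constants. Thus $\hat\psi$ is $L$-stable with $L=C2^n(1+n/\eta)$, which does not depend on $\alpha$.

\subsection{Proof of Theorem~\ref{thm::equivalence}}\label{proof::equivalence}

Call $f$ \emph{weakly $t$-estimable} if for every $\delta>0$ there is a $B$ with the following property. For every $h$, all large $N$ and all $|H|\le h$, some rule with $|g_T|\le B$ has $\|f_N-\EE(g_T)\|_1\le\delta$, where $T$ is a $t$-sample from $[N]\setminus H$. A $t$-estimable sequence is weakly $t$-estimable, because truncating a rule at $\pm B$ changes its mean by at most $M^2/B$ in $L^1$. In parts (a) and (b), we rescale so that $|f_N|\le1$.

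\subsubsection{Part (c)}

We assume only that $f^1,\ldots,f^d$ are weakly $t$-estimable. Fix $\delta>0$. Since $\varphi$ is bounded and uniformly continuous, there is a $\delta'>0$ such that changing each argument by at most $\delta'$ in $L^1$ changes $\varphi$ by at most $\delta/3$ in $L^2$. Take a common $B$ for this $\delta'$. Given $H$, let $g^1,\ldots,g^d$ be the corresponding rules, with means $\bar g^1,\ldots,\bar g^d$. Approximate $\varphi$ within $\delta/3$ on $[-B,B]^d$ by a polynomial.

Consider a nonconstant monomial $\bar g^{j_1}\cdots\bar g^{j_n}$ of this polynomial. Apply the construction of Section~\ref{subsec::procedure} on $[N]\setminus H$, with $(t',\rho)$ there replaced by $(t,t')$ and with all rates equal to $t$. Define the rule
$$
g'_{S'}(w)=\sum_{s\in\Sigma}c_s\EE_s^{S'}\left\{\prod_{i=1}^ng^{j_i}_{T_i}(w)\right\}.
$$
It depends only on $w_{S'}$ and is bounded by $B^n\sum_s|c_s|$. For each fixed $w$, apply \eqref{eq::unbiased} and Proposition~\ref{prop::extrapolation} on the Hilbert space $\mathbb R$ with $A_i(T)=g_T^{j_i}(w)/B$. The mean of $g'_{S'}(w)$ over a $t'$-sample $S'$ is then within $B^n(1-\Delta/2)^{|\Sigma|}$ of the monomial.

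Take $|\Sigma|$ large and add over the monomials. We obtain a rule whose mean is within $\delta/3$ of the polynomial at every $w$, and hence within $\delta$ of $\varphi(f_N^1,\ldots,f_N^d)$ in $L^2$. The rule is bounded by a constant that depends only on $(\varphi,\delta,t,t',B)$. This proves (c).

\subsubsection{Part (a)}

It suffices to show that $f$ is weakly $t$-estimable, because we can then apply the preceding argument with $\varphi(x)=\max\{-1,\min(x,1)\}$. Given $\delta$, take $\gamma$ from Definition~\ref{def::detectable} and put $B=2/\gamma$. Suppose that for some $h$ and infinitely many $N$, there is an $H$ with $|H|\le h$ such that the convex set $\{\EE(g_T):|g_T|\le B\}$ misses the $L^1$ ball of radius $\delta$ around $f_N$. The Hahn--Banach theorem gives an $r$ with $|r|\le1$ and
$$
E(rf_N)\ge\delta+\sup_{|g_T|\le B}E\{r\,\EE(g_T)\}=\delta+B\,\EE\|E(r\mid W_T)\|_1.
$$
Thus $E(rf_N)\ge\delta$ and $\EE\|E(r\mid W_T)\|_1\le\gamma/2$, where $T$ is a $t$-sample from $[N]\setminus H$. A $t$-sample from $[N]$ misses $H$ with probability at least $(1-t)^h$. By Markov's inequality, it has $\|E(r\mid W_T)\|_1\le\gamma$ with probability at least $(1-t)^h/2$. This contradicts detectability.

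\subsubsection{Part (b)}

Given $\delta$, choose $M$ with $\limsup_Na_{t,M,h}(f_N)\le\delta/4$ for every $h$, and put $\gamma=\delta^2/(8M^2)$. Fix $\zeta>0$ and let $h=\kappa\{\min(t,1-t'),(t'-t)^{-1},\zeta\}$. Take $N$ so large that $a_{t,M,h}(f_N)<\delta/2$.

Let $|r|\le1$ and $E(rf_N)\ge\delta$. The function $\Phi(T)=\|E(r\mid W_T)\|_2^2$ increases with $T$ and lies in $[0,1]$. For $|H|\le h$, a $t$-sample $T$ and a rule with bias at most $\delta/2$,
$$
\delta/2\le E\{r\,\EE(g_{T\setminus H})\}\le M[\EE\{\Phi(T\setminus H)\}]^{1/2}.
$$
Hence $\EE\{\Phi(T\setminus H)\}\ge2\gamma$ at rate $t$, and therefore at every larger rate.

The derivative of $\EE\{\Phi(T)\}$ in the sampling rate equals $\sum_j\EE\{\Phi(T\cup\{j\})-\Phi(T\setminus\{j\})\}$, which is at least $\Inf(\Phi)$. So $\Inf(\Phi)\le(t'-t)^{-1}$ at some rate in $[t,t']$. At that rate, Lemma~\ref{lemma::junta} gives an $H$ with $|H|\le h$ such that $\Phi$ is within $\zeta$ of $\EE(\Phi\mid T\cap H)$ in $L^2$. By monotonicity,
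$$
\EE(\Phi\mid T\cap H)\ge\EE\{\Phi(T\setminus H)\}\ge2\gamma.
$$
Thus $\PP\{\Phi(T)\le\gamma\}\le\zeta^2/\gamma^2$ at that rate, and also at rate $t'$. Finally, $\|E(r\mid W_T)\|_1\ge\Phi(T)$ because $|r|\le1$. The bound is uniform in $r$ and $\zeta$ is arbitrary, so $f$ is $t'$-detectable.

\subsection{Proof of Theorem~\ref{thm::threshold}}\label{proof::threshold}

\subsubsection{Recovery above the critical fraction}

Let $\rho^*(f)<t<\rho$. By Theorem~\ref{thm::equivalence}, both $f$ and $1/f$ are $t$-estimable. Given $\delta$, choose $M\ge2$ so that, for every $h$, both $a_{t,M,h}(f_N)$ and $a_{t,M,h}(1/f_N)$ are eventually at most $\eta\delta/2$. Every population has $a_{t,M,h}(\mu)\le1$ and $a_{t,M,h}(1/e)\le\eta^{-1}$. So the product of the two is eventually at most $\delta/2$ whenever $e=f_N$ or $\mu=f_N$. When $e=1/2$, the constant rule gives $a_{t,M,h}(1/e)=0$. Now apply Theorem~\ref{thm::main} with $\delta/2$ in place of $\delta$.

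\subsubsection{Failure below the critical fraction}

Let $\rho<\rho^*(f)$. We use populations with $Y(1)$ binary and $Y(0)=0$.

Consider $\mathcal M^{\textup{ps}}(f)$. Theorem~\ref{thm::equivalence}(c), applied in both directions, gives $\rho^*(\eta/f)=\rho^*(f)$. So $\eta/f$ is not $\rho$-detectable. That is, there is a $\delta_0>0$ with the following property. For every $\gamma>0$ there is an $\alpha_0>0$ such that, for infinitely many $N$, some $|r|\le1$ satisfies
$$
E(\eta r/f_N)\ge\delta_0,\qquad\PP\{\|E(r\mid W_S)\|_1\le\gamma\}\ge\alpha_0.
$$
Take $e=f_N$ and the two outcome regressions
\begin{equation}\label{eq::pair}
\mu^\pm=(1\pm\eta r/e)/2\in[0,1].
\end{equation}
Their values of $\psi$ differ by at least $\delta_0$. Since $e\mu^+-e\mu^-=\eta r$, their observed distributions are at distance $2\eta\|E(r\mid W_S)\|_1\le\|E(r\mid W_S)\|_1$. Given $L>0$, put $\gamma=\delta_0/(3L)$. With probability at least $\alpha_0$, any $L$-stable procedure returns values within $\delta_0/3$ of each other in the two populations. In one of them, its error is therefore at least $\delta_0/3$ with probability at least $\alpha_0/2$. Definition~\ref{def::recoverable} fails for $\delta=\delta_0/4$ and $\alpha<\alpha_0/2$.

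Consider $\mathcal M^{\textup{reg}}(f)$. Since $f$ is not $\rho$-detectable, we can choose $r$ in the same way with $E(rf_N)\ge\delta_0$. Compare the observational study with $e=(1+\eta r)/2$ and $\mu=f_N$ to the randomized experiment with $e=1/2$ and $\mu=(1+\eta r)f_N$. Both belong to the model, because $\eta\le1/3$ and $f_N\le1-\eta$. They have the same $\pr(Z=1,Y=1\mid W)$, and their observed distributions are at distance $\eta\|E(r\mid W_S)\|_1$. Their values of $\psi$ differ by at least $\eta\delta_0$. The preceding argument applies with $\eta\delta_0$ in place of $\delta_0$.

Both arguments compare two populations with the same $N$, $S$, $f_N$ and covariate distribution. The procedure may therefore depend on all of these.

\subsection{Proof of Corollary~\ref{cor::physician}}\label{proof::physician}

Suppose $\rho>t$, and take $t''\in(t,\rho)$. For $|H|\le h$, remove the elements of $H$ from $T$ one at a time. The distribution of $T$ after at most $h$ removals has density at most $(1-t)^{-h}$ with respect to that of $T$. So \eqref{eq::lowinfluence} gives
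$$
\|e-\EE(g_{T\setminus H})\|_1\le h(1-t)^{-h}\iota_N\rightarrow0.
$$
Thus $e$ is weakly $t$-estimable with $B=1$, uniformly over the model. Apply the construction in Section~\ref{proof::equivalence} with $\varphi(x)=1/\max(x,\eta)$. For each $\delta$, it gives an $M$ that depends only on $(\eta,\delta,t,t'')$ such that, for every $h$ and all large $N$, $a_{t'',M,h}(1/e)\le\delta$ throughout the model. By Theorem~\ref{thm::main}, $\psi$ is recoverable. The rule $1-g_T$ gives the same result for $E\{Y(0)\}$, and hence for $\tau$.

Suppose $\rho\le t$. We use the secret sharing scheme of \citet{shamir1979}. Take a finite field of characteristic two with distinct nonzero elements $x_1,\ldots,x_N$. Let $\Theta$ be a uniformly random polynomial over this field of degree less than $K=\lceil tN\rceil$, and let $W_j=\Theta(x_j)$. Let $r$ be a function of $\Theta(0)$ that takes the values $\pm1$ with equal probability. The values of $\Theta$ at any $K$ distinct points are independent and uniform, and they determine $\Theta$. So $W_T$ determines $r$ if $|T|\ge K$ and is independent of $r$ if $|T|<K$.

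Let $g_T=1/2+r\,1(|T|\ge K)/6$. The left side of \eqref{eq::lowinfluence} is at most $\max_j\PP(|T\setminus\{j\}|=K-1)=O(N^{-1/2})$, so this rule is admissible for large $N$. The propensity score is $e=1/2+\lambda_Nr$, where $\lambda_N=\PP(|T|\ge K)/6\rightarrow1/12$. Take the two populations in \eqref{eq::pair}, in which $Y(0)=0$ and so $\tau=\psi$. Their values of $\psi$ differ by
$$
\eta|E(r/e)|=\frac{\eta\lambda_N}{1/4-\lambda_N^2}\ge4\eta\lambda_N\rightarrow\eta/3.
$$
Their observed distributions are identical whenever $|S|<K$, an event with probability at least $1/2-o(1)$. Every procedure therefore errs by at least $\eta/7$ with probability at least $1/4-o(1)$ in one of the two populations.

\end{document}
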